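\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\PC}{\mathrm{PC}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dist}{\operatorname{dist}}
\renewcommand{\hat}{\widehat}
\renewcommand{\tilde}{\widetilde}
\renewcommand{\phi}{\varphi}

\title{The blind $L^1$-Potts functional and the resolution of generic step signals under unknown symmetric blur}
\author{Claude}
\date{Autonomous unpublished manuscript}

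\begin{document}
\maketitle

\begin{abstract}
We study the recovery of a step signal from a noisy convolution with an unknown symmetric probability kernel. Only a bound on the support of the kernel is given, and the kernel may be much wider than all plateaus together. We show that an $L^1$-Potts functional in which the kernel is a free variable, with a suitable jump penalty, recovers almost every signal exactly from clean data and with an error proportional to the noise level from slightly perturbed data. Our main result is the exact order of the noise amplification when the jumps form generic clusters of small diameter $\Delta$ with $k_1,\dots,k_m$ jumps. At noise level $\eps$, the local minimax error of the jump locations is of order $\min(\Delta,\eps\Delta^{1-N})$, where $N$ is the least integer with $N\ge 2\max_i k_i-1$ and $\sum_i(N+1-2k_i)\ge\lfloor N/2\rfloor$. For one cluster, not knowing the kernel thus squares the amplification factor. The functional attains this rate once the noise level and the penalty are below a power of $\Delta$, which is not claimed to be optimal. For $n$ samples with Gaussian, Laplacian or Cauchy noise, the local minimax law holds with $\eps=n^{-1/2}$.
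\end{abstract}

\section{Introduction}

The subject of this article is the \emph{blind $L^1$-Potts functional}
\begin{equation}\label{eq:blind}
B_\gamma(u)=\gamma\, J(u)+\min_{K'\in\cK}\|K'*u-f\|_1 .
\end{equation}
Here $u$ is a step function with $J(u)$ jumps, and $\cK$ consists of all symmetric probability measures on a given interval. The data $f$ are a noisy version of $K*g$, where both the step function $g$ and the kernel $K\in\cK$ are unknown.

Weinmann, Storath and Demaret \cite{WSD} studied two special cases. If the kernel in \eqref{eq:blind} is the Dirac measure, one obtains the $L^1$-Potts functional. They discovered that it recovers $g$ from $K*g$ without any knowledge of $K$. Their theorem requires noise-free data and a kernel whose half-width is a small fraction, at best $1/18$, of the shortest plateau. For noisy data they give experimental evidence. For wide kernels they assume that $K$ is known and propose a heuristic. This leaves open what can be recovered when the kernel is wide, the kernel is unknown and the data are noisy, all at once.

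For a known kernel the answer is well understood. The jumps of a fixed signal can be estimated at the parametric rate \cite{BBM}. Resolving jumps that are much closer than the kernel width is a problem of super-resolution \cite{Donoho}. Batenkov, Goldman and Yomdin \cite{BGY} showed, for band-limited data, that a cluster of $k$ point sources of diameter $\Delta$ amplifies the noise in the locations by $\Delta^{-(2k-2)}$. Related laws hold for finite mixtures \cite{HK,WY}, including Gaussian mixtures of unknown variance. For blind deconvolution of step signals, there are results for bar codes with parametric families of kernels \cite{Esedoglu,CvG} and for total variation priors \cite{PF}. We are not aware of a sharp resolution law in which the kernel ranges over an infinite-dimensional class.

We make three contributions: (i) exact and stable recovery by \eqref{eq:blind} for kernels of any width, under an explicit condition that almost every signal satisfies; (ii) the sharp local resolution law for generic clusters of jumps; (iii) the corresponding rates for sampled data with random noise.

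The condition in (i) is that the lengths of the bounded plateaus are linearly independent over $\Q$, provided there are at least three jumps. The heights are then arbitrary, so bar codes are included. Theorem~\ref{thm:ident} shows that no other signal with at most as many jumps produces the same data, and Theorem~\ref{thm:stable} is the statement on minimizers. The starting point is classical: a symmetric kernel does not change the phase of the Fourier transform, modulo $\pi$ \cite{HLO,DH}. The closest work concerns location mixtures of an unknown symmetric distribution. There, identifiability was established for two components by Bordes, Mottelet and Vandekerkhove \cite{BMV} and for two and three components by Hunter, Wang and Hettmansperger \cite{HWH}, who also prove asymptotic normality in identifiable models. Theorem~\ref{thm:ident} gives identifiability almost everywhere for every number of components. Its proof uses the factorization of exponential sums, an idea of Ritt \cite{Ritt}.

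Contribution (ii) is our main result, Theorem~\ref{thm:main}. Suppose that the jumps form $m$ clusters of diameter of order $\Delta$, with $k_1,\dots,k_m$ jumps. The blurred clusters may overlap. Let $k_{\max}=\max_i k_i$ and
\begin{equation}\label{eq:N}
N=\min\Big\{L\in\mathbb{N}:\ L\ge 2k_{\max}-1,\quad \sum\nolimits_{i=1}^m (L+1-2k_i)\ge \lfloor L/2\rfloor\Big\}.
\end{equation}
We take the worst case over all kernels in $\cK$, all perturbations of $L^1$ norm at most $\eps$, and all cluster shapes in a neighborhood of a generic one. For small $\Delta$ and every $\eps$, the best possible error of the jump locations is then of order
\[
\min\big(\Delta,\ \eps\,\Delta^{1-N}\big).
\]
With a known smooth kernel, $N$ is replaced by $2k_{\max}-1$. For one cluster we have $N=4k-3$, so the amplification is $\Delta^{-(4k-4)}$, the square of the factor for a known kernel. Further clusters calibrate the kernel and lower the exponent. The exponent for a known kernel is reached if and only if $2\sum_i(k_{\max}-k_i)\ge k_{\max}-1$. For $k_{\max}=3$, the law reads as follows.
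\[
\begin{array}{l|ccccc}
\text{cluster sizes} & (3) & (3,3) & (3,3,3) & (3,2) & \text{known kernel}\\ \hline
\text{amplification} & \Delta^{-8} & \Delta^{-6} & \Delta^{-5} & \Delta^{-4} & \Delta^{-4}
\end{array}
\]
The functional \eqref{eq:blind} is told neither the number of jumps nor the clusters. It attains the optimal error when $\eps<\gamma\le\Delta^R$ for a certain exponent $R$, whose best value we do not determine. Theorem~\ref{thm:single} gives explicit exponents for one cluster. Our lower bounds use moment matching, as in \cite{BGY,WY}. The central new step is Lemma~\ref{lem:rank}, which shows that the count of parameters behind \eqref{eq:N} is exact for all cluster sizes.

For (iii), we replace the samples by block medians, as in \cite{BCZ}, and measure the residual through finitely many moments. Theorem~\ref{thm:random} covers the three types of noise in the experiments of \cite{WSD}: Gaussian, Laplacian and impulsive.

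\section{Exact and stable recovery for kernels of arbitrary width}\label{sec:exact}

We first translate closeness of data into a relation between exponential sums. We then solve this relation, in Section~\ref{ssec:ident} exactly and in Section~\ref{ssec:stable} up to a small error.

\subsection{Basics on the blind functional}

Let $\PC$ be the set of right-continuous step functions on $\R$ with finitely many jumps, all in $[-1,1]$. Let $\cK$ be the set of symmetric probability measures on $[-1,1]$. The data are given on $I=[-3,3]$, and $\|\cdot\|_1$ is the norm of $L^1(I)$. By scaling, any step function and any compactly supported symmetric probability kernel fit into this setting.

Throughout, the true signal has $k\ge1$ jumps, and $D$ is a fixed integer with $D\ge4k^3$. We use the seminorm
\[
\|r\|_*=\max\Big\{\Big|\int_{-3}^{-2}r\Big|,\ \Big|\int_2^3 r\Big|,\ \max_{0\le l<D}\Big|\int_{-2}^2 (x/2)^l\, r(x)\,dx\Big|\Big\}\ \le\ \|r\|_1 .
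\]
We write $B^*_\gamma$ for the functional \eqref{eq:blind} with $\|\cdot\|_*$ in place of $\|\cdot\|_1$. It requires an upper bound on $k$, whereas $B_\gamma$ does not. In both functionals the minimum over $\cK$ is attained, by weak compactness and dominated convergence.

To $g=b+\sum_j h_j\one_{[x_j,\infty)}$ and $K\in\cK$ we associate
\[
M_g(t)=\sum\nolimits_j h_je^{x_jt},\qquad \hat K(t)=\int e^{xt}\,dK(x).
\]
For a power series $F$, we let $\tilde F(t)=F(-t)$, and $\|F\|_D$ denotes the largest modulus of its coefficients of degree at most $D$. The \emph{order} of an exponential polynomial $\sum_jp_j(t)e^{x_jt}$ with distinct $x_j\in\C$ is $\sum_j(1+\deg p_j)$. Such a function solves a linear differential equation of that order. Hence
\begin{equation}\label{eq:ode}
\text{an exponential polynomial of order at most $r$ which is $O(t^r)$ at $0$ vanishes identically.}
\end{equation}
If all $p_j$ are constant, we speak of an \emph{exponential sum} with \emph{frequencies} $x_j$.

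\begin{lemma}\label{lem:data}
Let $g,u\in\PC$ and $K,K'\in\cK$ with $\|K'*u-K*g\|_*\le\eps$. Then $|u(-\infty)-g(-\infty)|\le\eps$, and there is an even power series $E$ with $E(0)=1$ and $\|E\|_D\le C$ such that
\begin{equation}\label{eq:data}
\|M_u-EM_g\|_D\le C\eps,\qquad \|M_u\tilde M_g-\tilde M_uM_g\|_D\le C\eps\,\|M_g\|_D .
\end{equation}
The constant $C$ depends only on $D$.
\end{lemma}

\begin{proof}
The function $r=K'*u-K*g$ equals $r_-=u(-\infty)-g(-\infty)$ to the left of $-2$ and a constant $r_+$ to the right of $2$. Thus $|r_\pm|\le\eps$. For $l\le D$, integration by parts gives
\[
\Big|\int x^l\,dr\Big|=\Big|2^lr_+-(-2)^lr_--l\int_{-2}^2x^{l-1}r(x)\,dx\Big|\le C\eps .
\]
These moments are the derivatives at $0$ of $\hat{K'}M_u-\hat KM_g$. Both $\hat K$ and $\hat{K'}$ are even, have constant term $1$, and have coefficients bounded by $1$. Division by $\hat{K'}$ gives the first inequality with $E=\hat K/\hat{K'}$. The second follows because $EM_g\tilde M_g$ is even.
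\end{proof}

The next lemma turns stability estimates into statements on minimizers. The symbol $\|\cdot\|$ stands for either $\|\cdot\|_1$ or $\|\cdot\|_*$, and $B$ is the corresponding functional $B_\gamma$ or $B_\gamma^*$ on $\PC$. We keep this convention in all theorems.

\begin{lemma}\label{lem:potts}
Let $J(g)=k$, $K\in\cK$ and $\eps_0>0$. Consider all $u\in\PC$ with $J(u)\le k$ and $\|K'*u-K*g\|_*\le\eps_0$ for some $K'\in\cK$. Assume that these functions are uniformly bounded and have exactly $k$ jumps. If
\[
\|f-K*g\|\le\eps<\gamma\le\eps_0/(k+2),
\]
then $B$ has a minimizer. Every minimizer $u$ has $k$ jumps and satisfies $\|K'*u-K*g\|_*\le2\eps$ for some $K'\in\cK$.
\end{lemma}

\begin{proof}
Let $B(u)\le B(g)$, and let $K'$ be optimal for $u$. Since $B(g)\le\gamma k+\eps<\gamma(k+1)$, we have $J(u)\le k$ and $\|K'*u-K*g\|_*\le(k+2)\gamma\le\eps_0$. So $J(u)=k$. This in turn forces $\|K'*u-f\|\le\eps$, which gives the estimate. Along a minimizing sequence of such $u$, the values and jump locations are bounded, so a subsequence of them converges. The limit has at most $k$ jumps, and the data term is continuous in these parameters. Hence the limit is a minimizer.
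\end{proof}

\subsection{Identifiability}\label{ssec:ident}

Some signals cannot be recovered. For example, two jumps of equal height are a single jump blurred by a two-point kernel. The following condition excludes such coincidences. It holds for almost all heights and locations.

\begin{definition}
A step function $g$ with jumps $h_1,\dots,h_k\ne0$ at $x_1<\dots<x_k$ is \emph{nonresonant} if $k=1$, or if $k=2$ and $|h_1|\ne|h_2|$, or if $k\ge3$ and $x_2-x_1,\dots,x_k-x_1$ are linearly independent over $\Q$.
\end{definition}

\begin{lemma}\label{lem:factor}
Let $g$ be nonresonant with $k$ jumps and let $M=M_g$. Let $A\neq0$ be an exponential sum with at most $k$ terms, with complex coefficients and frequencies. If $A\tilde M=\pm\tilde AM$, then $A$ is a constant multiple of $M$, and the sign is $+$.
\end{lemma}

\begin{proof}
For $k=1$ it suffices to compare frequencies. Let $k\ge2$. Extend $x_2-x_1,\dots,x_k-x_1$ to a basis of the $\Q$-vector space spanned by the frequencies of $A$ and $M$. Divide this basis by an integer $q\ge1$ such that all frequencies have integer coordinates. Exponential sums with frequencies in the resulting lattice form a ring of Laurent polynomials, which has unique factorization. Up to a monomial factor,
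\[
M=h_1+h_2X_2^q+\dots+h_kX_k^q .
\]

We claim that $M$ and $\tilde M$ are coprime. For $k=2$, their roots in $X_2$ have the different moduli $|h_1/h_2|^{1/q}$ and $|h_2/h_1|^{1/q}$. Let $k\ge3$. The polynomial $h_1+\dots+h_{k-1}X_{k-1}^q$ is nonconstant. It is squarefree, since it is coprime to its derivative in $X_2$. Eisenstein's criterion in the variable $X_k$ shows that $M$ is irreducible, and so is $\tilde M$. If the two differed by a monomial factor, then $x_j+x_{\pi(j)}$ would be independent of $j$ for some permutation $\pi$. Comparing $j=1$ with an index outside $\{1,\pi(1)\}$ contradicts rational independence. This proves the claim.

It follows that $A=MS$ with a Laurent polynomial $S=\pm\tilde S$. The frequency set $\Sigma$ of $S$ is symmetric, and it remains to show that $\Sigma=\{0\}$.

Let $k=2$. The Newton polytope of $A$ is a segment and is the sum of those of $M$ and $S$. Hence $S$ depends only on $X_2$, and $A$ is a monomial times a binomial in $X_2$. All nonzero roots of a binomial have the same modulus, which here is $|h_1/h_2|^{1/q}\ne1$. The nonzero roots of $S$ are among them and are invariant under $\zeta\mapsto1/\zeta$. So there are none, $S$ is a monomial, and $\Sigma=\{0\}$.

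Let $k\ge3$. Consider real linear functionals $\ell$ on the lattice which are injective on $\Sigma$ and on $\{x_1,\dots,x_k\}$. If $\ell$ attains its maxima over these sets at $\sigma$ and $x_j$, then $x_j+\sigma$ has only one representation as such a sum. It is therefore a frequency of $A$, and different pairs $(j,\sigma)$ arising in this way give different frequencies. The lattice points $x_j$ are affinely independent, so every $j$ arises. As $A$ has at most $k$ terms, the point $\sigma=\sigma_j$ depends only on $j$. For $i\ne j$, choose $\ell$ with maximum at $x_i$ and minimum at $x_j$. Passing to $-\ell$ and using $\Sigma=-\Sigma$ gives $\sigma_j=-\sigma_i$. Since $k\ge3$, all $\sigma_j$ vanish. Thus $\ell$ has maximum $0$ on the symmetric set $\Sigma$, and $\Sigma=\{0\}$.
\end{proof}

The following theorem needs no condition on supports or moments.

\begin{theorem}\label{thm:ident}
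Let $g$ be a nonresonant step function and $u$ a step function with $J(u)\le J(g)$. Let $K,K'$ be symmetric probability measures on $\R$. If $K'*u=K*g$ on $\R$, then $u=g$ and $K'=K$.
\end{theorem}

\begin{proof}
Differentiation and Fourier transformation give $\hat{K'}M_u=\hat KM_g$ on the imaginary axis. There $\hat K$ and $\hat{K'}$ are continuous, even, and nonzero near $0$. Hence $M_u\ne0$, and $M_u\tilde M_g=\tilde M_uM_g$ holds near $0$ and thus everywhere. By Lemma~\ref{lem:factor}, $M_u=aM_g$. The zeros of $M_g$ are isolated, so $a\hat{K'}=\hat K$. Evaluation at $0$ gives $a=1$. Finally, the limits at $-\infty$ show that $u=g$.
\end{proof}

If $g$ is a distribution function, then $K*g$ is a location mixture of a symmetric distribution. The theorem then says that almost every mixing distribution with $k$ atoms is identifiable in the sense of \cite{HWH}, for every $k$.

\subsection{Stability}\label{ssec:stable}

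For two step functions with $k$ jumps each, let $\dist(u,g)$ be the largest difference between their values at $-\infty$, their $j$th jump locations, and their $j$th jump heights.

\begin{lemma}\label{lem:stable}
For every nonresonant $g\in\PC$ with $k$ jumps there are $\eps_0,C>0$ with the following property. If $u\in\PC$, $J(u)\le k$, $K,K'\in\cK$ and $\|K'*u-K*g\|_*\le\eps\le\eps_0$, then $J(u)=k$ and $\dist(u,g)\le C\eps$.
\end{lemma}

\begin{proof}
Write $M=M_g$, and let $r\le k-1$ be the degree of its first nonzero Taylor coefficient.

We first consider a sequence $(u_n,K_n,K_n')$ with $\eps_n\to0$. Choose $y_{n,1},\dots,y_{n,k}\in[-1,1]$ which include the jump locations of $u_n$. Then $\prod_j(\partial_t-y_{n,j})M_{u_n}=0$, and the initial values at $0$ are bounded by \eqref{eq:data}. Along a subsequence, $y_{n,j}\to y_j$ and $M_{u_n}$ converges locally uniformly on $\C$ to a solution $A$ of $\prod_j(\partial_t-y_j)A=0$. By \eqref{eq:data}, $A$ has the same coefficient of degree $r$ as $M$, and $A\tilde M-\tilde AM=O(t^{D+1})$. The latter function has order at most $2k^2$, so it vanishes by \eqref{eq:ode}.

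Write $A=\sum_{l\le p}t^lA_l$ with exponential sums $A_l$ and $A_p\ne0$. Then $A_p\tilde M=(-1)^p\tilde A_pM$, so $A_p$ is a multiple of $M$ by Lemma~\ref{lem:factor}. The order of $A$ is therefore at least $k(p+1)$. It follows that $p=0$ and $A=M$. Hence the $y_j$ are the jump locations of $g$, and the heights converge too, as solutions of a Vandermonde system. This shows that $J(u)=k$ and that $\dist(u,g)$ is as small as we wish when $\eps_0$ is small.

Now let $\Gamma$ map the heights and locations of $u$ to the coefficients of degree at most $D$ of $M_u\tilde M-\tilde M_uM$, together with the coefficient of degree $r$ of $M_u-M$. This smooth map vanishes at $g$, and $|\Gamma(u)|\le C\eps$ by \eqref{eq:data}. It suffices to show that its differential at $g$ is injective. A tangent vector changes $M$ by $A_0+tA_1$, where $A_0=\sum\dot h_je^{x_jt}$ and $A_1=\sum h_j\dot x_je^{x_jt}$. If the vector lies in the kernel, then
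\[
(A_0\tilde M-\tilde A_0M)+t\,(A_1\tilde M+\tilde A_1M)=O(t^{D+1}).
\]
The left side has order at most $2k^2$, so both brackets vanish. Lemma~\ref{lem:factor} gives $A_1=0$ and $A_0=aM$. The last component of $\Gamma$ gives $a=0$.
\end{proof}

Lemmas~\ref{lem:potts} and~\ref{lem:stable} together prove the main result of this section.

\begin{theorem}\label{thm:stable}
For every nonresonant $g\in\PC$ there are $\gamma_0,C>0$ such that the following holds for all $K\in\cK$. If $\|f-K*g\|\le\eps<\gamma\le\gamma_0$, then $B$ has a minimizer, and every minimizer $u$ satisfies
\[
J(u)=J(g),\qquad \dist(u,g)\le C\eps .
\]
In particular, for $f=K*g$ and $0<\gamma\le\gamma_0$, the signal $g$ is the unique minimizer of $B_\gamma$.
\end{theorem}

\section{The resolution law for clustered jumps}\label{sec:law}

We now determine how the constant in Theorem~\ref{thm:stable} grows when jumps approach each other. Fix cluster sizes $k_1,\dots,k_m\ge1$ with sum $k$, and centers $z_1,\dots,z_m\in(-1,1)$. A \emph{shape} is a vector $\theta=(h_{ij},\xi_{ij})_{i\le m,\,j\le k_i}\in\R^{2k}$. For small $\Delta>0$ it defines the signal
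\[
g_{\theta,\Delta}=b+\sum\nolimits_{i,j}h_{ij}\one_{[x_{ij},\infty)},\qquad x_{ij}=z_i+\Delta\,\xi_{ij}.
\]
The base level $b\in\R$ is arbitrary and is omitted from the notation. We have
\begin{equation}\label{eq:twoscale}
M_{g_{\theta,\Delta}}(t)=\sum\nolimits_ie^{z_it}M_i(\Delta t),\qquad M_i(s)=\sum\nolimits_jh_{ij}e^{\xi_{ij}s}.
\end{equation}
The exponent $N$ is given by \eqref{eq:N}. Note that $N\le4k_{\max}-3$, since for this value a largest cluster alone satisfies the inequality in \eqref{eq:N}.

A statement holds for \emph{generic} $(z,\theta_0)$ if it holds outside the zero set of a nonzero polynomial that depends only on the cluster sizes. The following conditions are generic, and we always impose them.

\begin{assumption}\label{as:generic}
The differences $z_i-z_{i'}$ for $i\ne i'$ are nonzero and pairwise distinct. In the shape $\theta_0$, the nodes $\xi_{ij}$ of each cluster are distinct. The heights $h_{ij}$, the sums $M_i(0)$ and the total $\sum_iM_i(0)$ are nonzero. If $m=2$, then $|M_1(0)|\ne|M_2(0)|$.
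\end{assumption}

In this section, the positive constants $c,C$ may depend on $(z,\theta_0)$ and $D$. They never depend on $\Delta$, the noise level or the kernels.

\subsection{A rank lemma}

Let $\cE_L$ be the space of even polynomials $\phi$ of degree at most $L$ with $\phi(0)=0$. It has dimension $\lfloor L/2\rfloor$ and describes the changes of the kernel. We define the linear map
\[
T_L(\theta):\ (\phi,\alpha,\beta)\longmapsto\Big(\sum\nolimits_j(\alpha_{ij}+\beta_{ij}s)e^{\xi_{ij}s}-\phi(s)M_i(s)\ \bmod s^{L+1}\Big)_{i\le m}
\]
on $\cE_L\times\R^k\times\R^k$. Its null space consists of those changes of the shape which a common change of the kernel imitates up to degree $L$.

\begin{lemma}\label{lem:rank}
For generic $\theta$, the following holds.
\begin{enumerate}
\item[(a)] $T_N(\theta)$ is injective.
\item[(b)] $T_{N-1}(\theta)$ has a null vector with $\beta\ne0$.
\end{enumerate}
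\end{lemma}

\begin{proof}
The matrices are polynomial in $\theta$. To prove that a map is generically injective, it is therefore enough to find one shape at which it is injective. We use shapes with $h_{i1}=1$, $\xi_{i1}=0$, and with $h_{ij}=0$ and distinct $\xi_{ij}>0$ for $j\ge2$. For these, $M_i=1$.

(a) Let $\xi_{ij}=\lambda_ij$ for $j\ge2$, where the $\lambda_i>0$ will be chosen one after another. We identify $\phi\in\cE_N$ with the vector $(\phi^{(l)}(0))_{l=2}^N$. For a null vector, $\phi$ lies in each of the spaces
\[
W_i(\lambda_i),\qquad W_i(\lambda)=\Big\{\Big(\lambda^l\sum\nolimits_{j=2}^{k_i}(a_j+b_jl)\,j^l\Big)_{l=2}^N:\ a_j,b_j\in\R\Big\}.
\]
Put $d_i=N+1-2k_i\ge0$. If $k_i=1$, then $W_i(1)=\{0\}$. Otherwise the inner sum is a real exponential polynomial in $l$ of order at most $2k_i-2$. By Rolle's theorem, it has at most $2k_i-3$ real zeros unless it vanishes identically. In both cases, every nonzero vector in $W_i(1)$ has more than $d_i$ nonzero entries. Hence, for the coordinate subspace $\R^S$ of any index set $S$,
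\begin{equation}\label{eq:mds}
\dim(\R^S\cap W_i(1))\le\max(0,|S|-d_i).
\end{equation}

Let $V$ be any subspace of $\R^{N-1}$. Choose a basis of $V$ whose vectors have their first nonzero entries at distinct positions, and let $S$ be the set of these positions. As $\lambda\to\infty$, the subspace $\operatorname{diag}(\lambda^{-l})V$ converges to $\R^S$. The dimension of an intersection is upper semicontinuous, so \eqref{eq:mds} gives
\[
\dim(V\cap W_i(\lambda))\le\max(0,\dim V-d_i)\qquad\text{for large }\lambda .
\]
We apply this for $i=1,\dots,m$, starting from $V=\cE_N$ and replacing $V$ by the intersection in each step. Since $\sum_id_i\ge\lfloor N/2\rfloor$, we end with the zero space. Thus $\phi=0$. Since $2k_i\le N+1$, \eqref{eq:ode} gives $\alpha=\beta=0$.

(b) We first show that $T_{N-1}$ is never injective. If $N=2k_i-1$ for some $i$, we set $\phi$ and the unknowns of all other clusters to zero. This leaves $2k_i$ unknowns and $2k_i-1$ equations. Otherwise the minimality of $N$ gives $mN<2k+\lfloor(N-1)/2\rfloor$, so there are again more unknowns than equations.

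It remains to show that the restriction to $\beta=0$ is generically injective. At the shapes above, the coefficients of degree $l=1,3,\dots,2k_i-3$ give $\sum_{j\ge2}\alpha_{ij}\xi_{ij}^l=0$. This is a Vandermonde system in the $\xi_{ij}^2$, so $\alpha_{ij}=0$ for $j\ge2$. The constant term gives $\alpha_{i1}=0$, and then $\phi=0$.
\end{proof}

\subsection{Upper bounds}

We first compare two signals of similar shape. This step works at every noise level.

\begin{lemma}\label{lem:local}
For generic $(z,\theta_0)$ there are a closed ball $U'$ centered at $\theta_0$ and $\Delta_0>0$ such that
\[
|\theta'-\theta|\le C\Delta^{-N}\|K'*g_{\theta',\Delta}-K*g_{\theta,\Delta}\|_*
\]
for all $\theta,\theta'\in U'$, $K,K'\in\cK$ and $\Delta\le\Delta_0$.
\end{lemma}

\begin{proof}
Denote the seminorm on the right by $\eps$. Let $g=g_{\theta,\Delta}$ and $u=g_{\theta',\Delta}$, and let $M_i$ and $A_i$ be the functions in \eqref{eq:twoscale} for $\theta$ and $\theta'$. With $G_{ii'}=A_i\tilde M_{i'}-M_i\tilde A_{i'}$ and $G_0=\sum_iG_{ii}$, we have
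\begin{equation}\label{eq:cross}
(M_u\tilde M_g-\tilde M_uM_g)(t)=G_0(\Delta t)+\sum\nolimits_{i\ne i'}e^{(z_i-z_{i'})t}\,G_{ii'}(\Delta t).
\end{equation}
Let the vector $\Gamma(\theta,\theta')$ consist of the coefficients of degree at most $N$ of $G_0$ and of the $G_{ii'}$ with $i\neq i'$, and of the number $M_u(0)-M_g(0)$. It is polynomial in $(\theta,\theta')$, does not depend on $\Delta$, and vanishes for $\theta'=\theta$.

We show that the derivative of $\Gamma$ in $\theta'$ is injective at $(\theta_0,\theta_0)$. Let a null vector change $M_i$ by $\dot M_i$, and put $\phi_i=\dot M_i/M_i$. Computing modulo $s^{N+1}$, we obtain
\[
\phi_i=\tilde\phi_{i'}\quad(i\ne i'),\qquad \sum\nolimits_iM_i\tilde M_i\,(\phi_i-\tilde\phi_i)=0,\qquad\sum\nolimits_i\phi_i(0)M_i(0)=0 .
\]
All $\phi_i$ are equal to one even series $\phi$. For $m\ge3$ this follows from the first relation, and for $m=1$ from the second. For $m=2$, the second relation becomes $(M_1\tilde M_1-M_2\tilde M_2)(\phi_1-\tilde\phi_1)=0$, and the first factor is invertible by Assumption~\ref{as:generic}. The third relation now gives $\phi(0)=0$. So $(\phi,(\dot h_{ij}),(h_{ij}\dot\xi_{ij}))$ is a null vector of $T_N(\theta_0)$, and it vanishes by Lemma~\ref{lem:rank}(a). Consequently, on a small ball $U'$,
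\begin{equation}\label{eq:immersion}
|\Gamma(\theta,\theta')|\ge c\,|\theta'-\theta| .
\end{equation}

We return to \eqref{eq:cross}. Its left side has $\|\cdot\|_D$ at most $C\eps$ by \eqref{eq:data}. On the right, we replace $G_0$ and the $G_{ii'}$ by their Taylor polynomials of degree $N$. Their coefficients up to degree $D$ are $O(|\theta'-\theta|)$, so this causes an error of at most $C\Delta^{N+1}|\theta'-\theta|$. What remains is a linear combination of the functions $t^le^{\omega t}$, with $l\le N$ and $\omega$ among the $m^2-m+1$ distinct differences of centers. There are at most $k^2(4k-2)\le D$ such functions, and they do not depend on $\Delta$. By \eqref{eq:ode}, $\|\cdot\|_D$ is a norm on their span. Also $|M_u(0)-M_g(0)|\le C\eps$ by \eqref{eq:data}. Therefore
\[
\Delta^N|\Gamma(\theta,\theta')|\le C\eps+C\Delta^{N+1}|\theta'-\theta| .
\]
By \eqref{eq:immersion}, the last term can be absorbed when $\Delta$ is small.
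\end{proof}

The functional $B$ also admits competitors which have very large heights or which are not clustered at all. To exclude them, we show that the classical moments of the jumps are rational functions of quantities that the kernel does not affect.

For a power series $M$ with $M(0)\ne0$, let $\kappa_l(M)$ be the $l$th derivative of $\log(M/M(0))$ at $0$, that is, the $l$th cumulant. We set
\[
\kappa(M)=\big(M(0),\,\kappa_1(M),\,\kappa_3(M),\dots,\kappa_{2k^2-1}(M)\big).
\]
This vector does not change when $M$ is multiplied by an even series with constant term $1$. So if $|M_g(0)|\ge c$, $\|M_g\|_D\le C$ and $\eps$ is small, Lemma~\ref{lem:data} gives
\begin{equation}\label{eq:cumulants}
\|K'*u-K*g\|_*\le\eps\quad\Longrightarrow\quad|\kappa(M_u)-\kappa(M_g)|\le C\eps .
\end{equation}
Let $\Theta=\{(h,x)\in\C^{2k}:\sum_jh_j\ne0\}$. To a point of $\Theta$ we associate $M=\sum_jh_je^{x_jt}$. Zero heights and repeated frequencies are allowed.

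\begin{lemma}\label{lem:rational}
Let $M$ and $A$ belong to points of $\Theta$, where $M=M_g$ for a nonresonant $g$ with $k$ jumps. If $\kappa(A)=\kappa(M)$, then $A=M$. Furthermore, there are polynomials $q,p_0,\dots,p_{2k-1}$ such that $q\circ\kappa$ does not vanish identically on $\Theta$ and
\[
q(\kappa(A))\,A^{(l)}(0)=p_l(\kappa(A))\qquad\text{on all of }\Theta,\quad 0\le l\le2k-1 .
\]
\end{lemma}

\begin{proof}
If $\kappa(A)=\kappa(M)$, then $A\tilde M-\tilde AM=O(t^{2k^2})$. The first claim follows from \eqref{eq:ode}, Lemma~\ref{lem:factor} and $A(0)=M(0)$.

For the second claim we use two standard facts on a dominant morphism of irreducible complex varieties; see \cite[Lectures 3 and 7]{Harris}. Its image contains a dense Zariski open set. If it is not birational, then its fibers over a dense Zariski open set have more than one point. Fix $l$. Let $X$ and $Y$ be the Zariski closures of the images of $\Theta$ under $\kappa(A)$ and under $(\kappa(A),A^{(l)}(0))$. Let $Y_0$ be a dense open subset of $Y$ contained in the image. If the projection $Y_0\to X$ were not birational, then $A^{(l)}(0)$ would be nonconstant on all fibers of $\kappa$ over a dense open subset of $X$. This contradicts the first claim, because nonresonant points are Zariski dense in $\Theta$. Thus $A^{(l)}(0)$ is a rational function of $\kappa(A)$. We take a common denominator $q$. The resulting identities hold on a dense subset of $\Theta$, and hence everywhere.
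\end{proof}

\begin{lemma}\label{lem:global}
There is $R_0$, depending only on the cluster sizes, such that for generic $(z,\theta_0)$ the following holds for all $\theta$ in a neighborhood of $\theta_0$ and all small $\Delta$. If $u\in\PC$, $J(u)\le k$, $K,K'\in\cK$ and $\|K'*u-K*g_{\theta,\Delta}\|_*\le\Delta^{R_0}$, then $u=g_{\theta',\Delta}$ with $|\theta'-\theta|\le C\Delta$.
\end{lemma}

\begin{proof}
Let $g=g_{\theta,\Delta}$. Up to a power of $M_g(0)$, the expression $q(\kappa(M_g))$ is a polynomial in $(z,\theta,\Delta)$. Setting $\Delta=1$ shows that it is not the zero polynomial. Let $\Delta^a$ be the lowest power of $\Delta$ that occurs. For generic $(z,\theta_0)$ its coefficient is nonzero, so $|q(\kappa(M_g))|\ge c\Delta^a$ near $\theta_0$ for small $\Delta$.

Let $R_0=a+k^2+2k$. By \eqref{eq:cumulants}, we also have $|q(\kappa(M_u))|\ge c\Delta^a$. Subtracting the identities of Lemma~\ref{lem:rational} for $u$ and $g$ gives
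\[
|M_u^{(l)}(0)-M_g^{(l)}(0)|\le C\Delta^{k^2+2k},\qquad 0\le l\le 2k-1 .
\]
Denote the heights and locations of the jumps of $g$ by $h_j,x_j$, and those of $u$ by $v_j,y_j$. For every polynomial $P$ of degree at most $2k-1$ with bounded coefficients, we obtain
\begin{equation}\label{eq:test}
\Big|\sum\nolimits_jv_jP(y_j)-\sum\nolimits_jh_jP(x_j)\Big|\le C\Delta^{k^2+2k}.
\end{equation}
The $x_j$ are at least $c\Delta$ apart. The choice $P(x)=\prod_{l\ne j}(x-x_l)\prod_l(x-y_l)$ therefore gives $\prod_l|x_j-y_l|\le C\Delta^{k^2+k+1}$. For small $\Delta$, each $x_j$ thus has a jump of $u$ within distance $\Delta^{k+1}$. Hence $J(u)=k$, and we may number the jumps such that $|y_j-x_j|\le\Delta^{k+1}$. Now $P(x)=\prod_{l\ne j}(x-y_l)$ in \eqref{eq:test} gives $\Delta^{k-1}|v_j-h_j|\le C\Delta^{k+1}$, which completes the proof.
\end{proof}

\subsection{Lower bound}

\begin{lemma}\label{lem:lower}
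For generic $(z,\theta_0)$ there is a smooth curve $\theta(\eta)$, $0\le\eta\le\eta_0$, with $\theta(0)=\theta_0$ and $\max_{i,j}|\xi_{ij}(\eta)-\xi_{ij}(0)|\ge c\eta$, which has the following property. For every small $\Delta$ there are kernels $K_\eta\in\cK$ with smooth densities such that
\[
\|K_\eta*g_{\theta(\eta),\Delta}-K_0*g_{\theta_0,\Delta}\|_\infty\le C\eta\,\Delta^N ,
\]
where all signals have base level $0$.
\end{lemma}

\begin{proof}
Consider the map $\Psi(\theta,\phi)=(e^{-\phi}M_i\bmod s^N)_{i\le m}$ on $\R^{2k}\times\cE_{N-1}$. Its differential sends $(\dot h,\dot\xi,\dot\phi)$ to $e^{-\phi}\,T_{N-1}(\theta)(\dot\phi,(\dot h_{ij}),(h_{ij}\dot\xi_{ij}))$. At a generic $\theta_0$, the rank of $T_{N-1}$ takes its largest value. Then $\Psi$ has constant rank near $(\theta_0,0)$. So the fiber through this point is locally a manifold whose tangent space is the null space of the differential. By Lemma~\ref{lem:rank}(b), the fiber contains a curve $(\theta(\eta),\phi(\eta))$ starting at $(\theta_0,0)$ with $\dot\xi(0)\ne0$.

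Let $\sigma_0$ be the uniform distribution on $[-1,1]$. There is a unique even polynomial of degree less than $N$ which is the density on $[-1,1]$ of a signed measure $\sigma_\eta$ with
\[
\hat\sigma_\eta=\hat\sigma_0\,e^{-\phi(\eta)}\ \bmod s^N .
\]
This density depends smoothly on $\eta$ and equals $1/2$ for $\eta=0$. Thus $\sigma_\eta\in\cK$ for small $\eta$. By construction, the moments of degree less than $N$ of
\[
\rho_{i,\eta}=\sigma_\eta*\sum\nolimits_jh_{ij}(\eta)\,\delta_{\xi_{ij}(\eta)}
\]
do not depend on $\eta$. These measures have uniformly bounded supports. The total variation norm of $\rho_{i,\eta}-\rho_{i,0}$ is at most $C\eta$, since the density of $\sigma_\eta$ is of bounded variation.

Fix a smooth symmetric probability density on $[-1/2,1/2]$, compactly supported in this interval, with distribution function $F$. Let $K_\eta$ be its convolution with the dilate of $\sigma_\eta$ by the factor $\Delta$. Then
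\[
(K_\eta*g_{\theta(\eta),\Delta}-K_0*g_{\theta_0,\Delta})(x)=\sum\nolimits_i\int F(x-z_i-\Delta y)\,d(\rho_{i,\eta}-\rho_{i,0})(y).
\]
In the Taylor expansion of the integrand in $y$, the terms of degree less than $N$ integrate to zero. The remainder is $O(\Delta^N)$, uniformly in $x$.
\end{proof}

\subsection{Theorem on the resolution law}

For a set $U$ of shapes, the \emph{local minimax error} of the jump locations is
\[
\mathcal R(\eps,\Delta)=\inf_{\hat x}\ \sup\Big\{\max_{i,j}|\hat x_{ij}(f)-x_{ij}|:\ \theta\in U,\ b\in\R,\ K\in\cK,\ \|f-K*g_{\theta,\Delta}\|_1\le\eps\Big\}.
\]
The infimum is over all maps $\hat x:L^1(I)\to\R^k$. They may depend on $z$, $U$, $\Delta$ and $\eps$.

\begin{theorem}\label{thm:main}
Let $k_1,\dots,k_m$ be arbitrary cluster sizes, and let $N$ be given by \eqref{eq:N}. There is an exponent $R$ with the following property. For generic $(z,\theta_0)$ there are a closed ball $U$ centered at $\theta_0$ and $c,C,\Delta_0>0$ such that for all $\Delta\le\Delta_0$:
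\begin{enumerate}
\item[(a)] For every $\eps>0$,
\[
c\,\min(\Delta,\eps\Delta^{1-N})\le\mathcal R(\eps,\Delta)\le C\,\min(\Delta,\eps\Delta^{1-N}).
\]
\item[(b)] Let $\theta\in U$, $K\in\cK$ and $\|f-K*g_{\theta,\Delta}\|\le\eps<\gamma\le\Delta^R$. Then $B$ has a minimizer in $\PC$, and every minimizer has exactly $k$ jumps. The errors of its jump locations are at most $C\eps\Delta^{1-N}$, and those of its jump heights are at most $C\eps\Delta^{-N}$.
\end{enumerate}
\end{theorem}

\begin{proof}
We shrink the ball $U'$ of Lemma~\ref{lem:local} until Assumption~\ref{as:generic} and Lemma~\ref{lem:global} apply on it. Let $U$ be the concentric ball of half the radius.

(a) For the upper bound, choose any shape $\theta'\in U$, base level and kernel that reproduce $f$ up to $\eps$. Lemma~\ref{lem:local} gives $|\theta'-\theta|\le C\eps\Delta^{-N}$, and trivially $|\theta'-\theta|\le C$. The error of the locations is at most $\Delta|\theta'-\theta|$.

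For the lower bound, apply Lemma~\ref{lem:lower} with $\eta=c\min(1,\eps\Delta^{-N})$. For small $c$, we have $\theta(\eta)\in U$, and the data $f=K_0*g_{\theta_0,\Delta}$ are admissible for both $\theta_0$ and $\theta(\eta)$. Some jump location of the two signals differs by at least a constant times $\Delta\eta$. Every estimator errs by at least half of this amount for one of them.

(b) Let $R=R_0+1$. For small $\Delta$, every $u$ as in Lemma~\ref{lem:global} has a shape in $U'$. Its base level is bounded by Lemma~\ref{lem:data}. So Lemma~\ref{lem:potts} applies with $\eps_0=\Delta^{R_0}$. Lemma~\ref{lem:local} then gives $|\theta'-\theta|\le C\eps\Delta^{-N}$ for the shape $\theta'$ of every minimizer.
\end{proof}

We add two comments. First, the lower bound uses only smooth kernels, which converge to a prescribed smooth kernel as $\Delta\to0$. It is not caused by irregular members of $\cK$.

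Second, for a known smooth kernel the same arguments give the exponent $2k_{\max}-1$, in agreement with \cite{BGY}. In that case $E=1$ in Lemma~\ref{lem:data}. The proof of Lemma~\ref{lem:local} applies with $M_u-M_g$ in place of \eqref{eq:cross}, and the injectivity follows directly from \eqref{eq:ode}. In the lower bound one takes $\phi=0$ and varies a largest cluster.

\subsection{A single cluster}

For $m=1$ we can describe the minimizers up to the sharp noise level $\Delta^N=\Delta^{4k-3}$. At this level, the only obstacle to recovery is a finite list of alternative shapes.

\begin{theorem}\label{thm:single}
Let $m=1$ and $z_1\in(-1,1)$. For almost every $\theta\in\R^{2k}$ there are a finite set $\mathcal G\subset\R^{2k}$ containing $\theta$ and $c,C>0$ with the following property. Let $\Delta$ be small, $K\in\cK$, and
\[
\|f-K*g_{\theta,\Delta}\|\le\eps<\gamma\le c\,\Delta^{4k-3}.
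\]
Then $B$ has a minimizer. Every minimizer has $k$ jumps, and its shape lies within $C\eps\Delta^{-(4k-3)}$ of a point of $\mathcal G$. If moreover $\eps\le c\,\Delta^{2k^2-1}$, then this point is $\theta$, up to the numbering of the jumps.
\end{theorem}

\begin{proof}
Let $\pi:\Theta\to\C^{2k}$ consist of the first $2k$ components $M(0),\kappa_1,\kappa_3,\dots,\kappa_{4k-3}$ of $\kappa$. If a tangent vector is annihilated by $d\pi$, then $\dot M/M$ lies in $\cE_N$ modulo $s^{N+1}$. By Lemma~\ref{lem:rank}(a), $d\pi$ is generically invertible. So $\pi$ is a dominant morphism between irreducible complex varieties of equal dimension. Such a morphism is a finite unramified covering over a dense Zariski open set.

Almost every real $\theta$ is nonresonant and is mapped into this set. Then every $\theta'\in\Theta$ for which $\delta=|\pi(\theta')-\pi(\theta)|$ is small lies within $C\delta$ of the finite fiber through $\theta$. If $\theta'$ is real, it lies within $C\delta$ of the set $\mathcal G$ of real points of this fiber. These points have nonzero heights and distinct nodes, because $d\pi$ is invertible at them.

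Let $J(u)\le k$ and $\|K'*u-K*g_{\theta,\Delta}\|_*\le\eps'$ with $\eps'$ small. Adding zero heights if necessary, we write $u=g_{\theta',\Delta}$. The $l$th cumulant is homogeneous of degree $l$ in the nodes, so \eqref{eq:cumulants} gives
\begin{equation}\label{eq:scaled}
|\kappa_l(\theta')-\kappa_l(\theta)|\le C\eps'\Delta^{-l}\qquad\text{for odd }l\le2k^2-1 .
\end{equation}
The total heights differ by at most $C\eps'$. Hence $\delta\le C\eps'\Delta^{-(4k-3)}$. Thus Lemma~\ref{lem:potts} applies with $\eps_0$ a small multiple of $\Delta^{4k-3}$, and the choice $\eps'=2\eps$ proves the first assertions.

By Lemma~\ref{lem:rational}, a point of $\mathcal G$ that is not a renumbering of $\theta$ differs from $\theta$ in one of the cumulants in \eqref{eq:scaled}. So $\theta'$ cannot be close to such a point when $\eps\le c\Delta^{2k^2-1}$ and $c$ is small.
\end{proof}

The alternative shapes do occur. This is why Theorem~\ref{thm:main}(a) is stated locally.

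\begin{example}\label{ex:ghost}
Let $m=1$ and $k\ge2$. For a small fixed $\tau>0$, consider the shapes given by
\[
M(s)=He^{\xi s}\Big(1+\tau\sum\nolimits_{j=2}^kw_j(e^{y_js}-1)\Big),\qquad H\ne0,
\]
with $(w,y)$ near a point $(w^0,y^0)$ that has nonzero $w_j^0$ and distinct positive $y_j^0$. They form an open set. The $2k-2$ functions $\kappa_l/\tau$, $l=3,5,\dots,4k-3$, are polynomials in $(\tau,w,y)$ and equal $\sum_jw_jy_j^l$ at $\tau=0$. These sums are invariant under $(w,y)\mapsto(-w,-y)$. Their Jacobian is invertible at $\pm(w^0,y^0)$, since in the variables $w_jy_j^3$ and $y_j^2$ it is a confluent Vandermonde matrix with rescaled columns.

The implicit function theorem therefore yields a second shape, with parameters near $(-w^0,-y^0)$, that has the same $H$ and the same $\kappa_3,\dots,\kappa_{4k-3}$. A change of $\xi$ by $O(\tau)$ matches $\kappa_1$ as well. The quotient of the two exponential sums is then $e^\phi$ modulo $s^{4k-1}$, where $\phi$ is even and of size $O(\tau)$. The construction of kernels in Lemma~\ref{lem:lower}, with $4k-1$ in place of $N$, makes the blurred signals differ by $O(\Delta^{4k-1})$. Their jump sets, however, are at a distance of order $\Delta$.

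So the exponent $2k^2-1$ in Theorem~\ref{thm:single} cannot be replaced by a number below $4k-1$. For two jumps, both equal $7$.
\end{example}

\section{Sampled data under various types of noise}\label{sec:random}

We divide $I$ into $n$ half-open cells of equal length and sample $K*g$ at their midpoints. We consider two models.

\emph{Additive noise.} Independent copies of a symmetric random variable $Z$ are added to the samples. We assume that $\mathbb P(|Z|\le t)\ge c_0t$ for $0\le t\le1$, with some $c_0>0$. No moments are required.

\emph{Impulsive noise.} Each sample is selected independently with probability $p<1/2$. The selected samples are replaced by arbitrary values.

We group consecutive cells into blocks of at least $n_1$ and at most $2n_1$ cells. For additive noise we take $n_1=\lceil\sqrt n\,\rceil$, and for impulsive noise $n_1=\lceil(1/2-p)^{-2}\log n\rceil$. On each block, let $f_n$ be the median of the samples, with the midpoint convention for blocks of even size.

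\begin{lemma}\label{lem:median}
Let $0<\alpha<1$. For large $n$, with probability at least $1-\alpha$,
\[
\|f_n-K*g\|_*\le Cn^{-1/2}\quad\text{(additive noise)},\qquad\|f_n-K*g\|_1\le C\,\frac{\log n}n\quad\text{(impulsive noise)}.
\]
The bounds are uniform over $K\in\cK$ and over signals $g\in\PC$ with a common bound on the total variation.
\end{lemma}

\begin{proof}
The oscillations of $K*g$ on the blocks sum to at most the total variation of $g$. Hence a function that is bounded on each block by this oscillation has $L^1$ norm at most $Cn_1/n$.

For impulsive noise, Hoeffding's inequality shows that, with probability at least $1-1/n$, every block has a strict majority of unaltered samples. Each median then lies between two values of $K*g$ on its block. This proves the second bound.

For additive noise, let $Z_\nu$ be the median of the noise in block $\nu$. On this block, $|f_n-K*g-Z_\nu|$ is bounded by the oscillation. The $Z_\nu$ are independent and symmetric. Hoeffding's inequality gives
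\[
\mathbb P(|Z_\nu|>t)\le2\exp(-n_1c_0^2t^2/2),\qquad 0\le t\le1 .
\]
So, with probability tending to $1$, all $Z_\nu$ agree with $Z_\nu\one_{\{|Z_\nu|\le1\}}$. These truncated variables are centered and have variance at most $C/n_1$. They contribute to each of the $D+2$ integrals in $\|\cdot\|_*$ a sum of at most $n/n_1$ terms with coefficients $O(n_1/n)$. This sum has variance at most $C/n$, and Chebyshev's inequality gives the first bound.
\end{proof}

\begin{theorem}\label{thm:random}
\begin{enumerate}
\item[(a)] Let $g\in\PC$ be nonresonant. Put $\eps_n=n^{-1/2}$ for additive noise and $\eps_n=(\log n)/n$ for impulsive noise. Let $\gamma_n\to0$ and $\gamma_n/\eps_n\to\infty$. For every $\alpha\in(0,1)$ there is $C$ such that, for large $n$ and every $K\in\cK$, the following holds with probability at least $1-\alpha$. The functional $B^*_{\gamma_n}$ with data $f_n$ has a minimizer, and every minimizer $u$ satisfies $J(u)=J(g)$ and $\dist(u,g)\le C\eps_n$.
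\item[(b)] In the setting of Theorem~\ref{thm:main}, consider additive noise, large $n$ and any $\Delta\le\Delta_0$. Put
\[
r_{n,\Delta}=\min(\Delta,\,n^{-1/2}\Delta^{1-N}).
\]
For every $\alpha\in(0,1)$ there is an estimator whose location error is at most $C_\alpha r_{n,\Delta}$ with probability at least $1-\alpha$, for all $\theta\in U$ and $K\in\cK$. Conversely, suppose that $Z$ has a density $\psi$ with $\sqrt\psi\in H^1(\R)$. Then every estimator has location error at least $c\,r_{n,\Delta}$ with probability at least $1/4$, for some $\theta\in U$ and $K\in\cK$.
\end{enumerate}
\end{theorem}

\begin{proof}
Part (a) follows from Lemma~\ref{lem:median} and Theorem~\ref{thm:stable}.

For the upper bound in (b), minimize $\|K'*g_{\theta',\Delta}-f_n\|_*$ over shapes in $U$, base levels and kernels, up to an additive error $n^{-1/2}$. It suffices to search a countable dense set, so this can be done measurably. Lemmas~\ref{lem:local} and~\ref{lem:median} give the claim.

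For the lower bound, take the two signals of Lemma~\ref{lem:lower} with $\eta=c\min(1,n^{-1/2}\Delta^{-N})$. We have
\[
\big\|\sqrt{\psi(\cdot-a)}-\sqrt\psi\,\big\|_2\le|a|\,\big\|(\sqrt\psi\,)'\big\|_2 ,
\]
and the squared Hellinger distance is subadditive over products. The laws of the two samples therefore have squared Hellinger distance at most $Cn\eta^2\Delta^{2N}$. For small $c$, their total variation distance is at most $1/2$. So every test between them errs with probability at least $1/4$ under one of the two laws. Some jump location of the two signals differs by at least a constant times $\Delta\eta$, which proves the claim.
\end{proof}

Gaussian, Laplacian and Cauchy noise satisfy all assumptions of part (b). For example, reducing the local uncertainty about a generic pair of jumps to a small fraction of their distance $\Delta$ takes on the order of $\Delta^{-10}$ samples. With a known smooth kernel it takes $\Delta^{-6}$.

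\section{Conclusion and future research}

Blind recovery of step signals by jump penalization does not depend on the blur being mild. When the kernel is a variable of the $L^1$-Potts functional, symmetry suffices for exact and stable recovery of almost every signal. For generic clusters of jumps, the local cost of not knowing the kernel is given by the integer \eqref{eq:N}. It ranges from no loss in the exponent to a squared amplification factor.

Three questions remain open. The first is the noise level below which the alternative shapes disappear. For one cluster, its exponent lies between $4k-1$ and $2k^2-1$, and we expect the lower value to be correct. The second is the resolution law for non-generic shapes, such as bar codes, for which we have proved stability but no exponent. The third is computational. The functional $B_\gamma^*$ depends on the data only through $D+2$ numbers, but we have not given an algorithm that minimizes it in time polynomial in the number of jumps.

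\end{document}
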